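# Additivity with Degradable Channels at Every Noise Level for High-Spin Landau–Streater Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with zero quantum capacity can raise the capacity of a channel used alongside it. The qubit depolarizing channel can be helped in this way at arbitrarily weak noise. We ask whether the effect persists for its higher-spin analogues, the noisy Landau–Streater channels. For every spin $j\ge6$ and every noise probability $0\le p\le1$, we prove that the quantum capacity equals $\ln(2j+1)-h(p)-p\ln3$ and is additive with that of every degradable channel. In particular, symmetric side channels do not increase it. For $0<p<1$ these channels are not degradable, and their private capacity is strictly larger. At $p=1$ the formula and the additivity hold for all $j\ge7/2$, while the formula fails for $j=3/2$ and $j=2$. The main tool is a variance criterion that involves neither the dimension nor the Kraus count. For each compact simple Lie group, the corresponding formula and additivity hold at every noise level in all but finitely many irreducible representations.

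## I. Introduction

Rotational symmetry singles out a family of noise models with one member in each dimension $d=2j+1$. The Landau–Streater channel $\mathcal L_j$ has the three normalized spin generators as Kraus operators. Its noisy version is $\mathcal M_{j,p}=(1-p)\,\mathrm{id}+p\mathcal L_j$, abbreviated NLS. The maximally mixed input achieves the rate
$$q_j(p)=\ln(2j+1)-h(p)-p\ln3,\tag{1}$$
where $h$ is the binary entropy. Filippov and Kuzhamuratova obtained this lower bound at $p=1$ [1]. Lo, Lee, and Hsieh used approximate degradability to show that the capacity exceeds it by $O(p^2\log(1/p))$ for $p\le1/8$, uniformly in the spin [2].

Regularization is now known to be unnecessary at low noise. Bhalerao *et al.* [3] and Mao and Fang [4] proved this for arbitrary channels, in neighborhoods of the identity that shrink with $d$. Das developed their positive-test method into a measurement criterion [5]. The closest work is a further preprint of Das [6], which applies that method to specified Landau–Streater and symmetric Lie-generator channels, including some far from reversible. We know that preprint only through its summary in Ref. [5], and some of our unassisted capacity values may overlap with it.

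A single-letter capacity need not be stable under assistance. The spin-$1/2$ NLS channel is the depolarizing channel. Throughout the interval on which Ref. [3] proves its capacity single-letter, any nonzero noise makes it superadditive with a degradable channel of zero capacity [3, Proposition 5]. The positive-test method applies to that channel, so it cannot by itself exclude such gains.

In the NLS family the spin can grow while the environment stays four-dimensional and the distance from the identity stays $2p$ [2]. We ask whether a large but finite spin removes the gain from degradable assistance entirely, at all noise levels at once. We answer this by proving
$$S(RB)-S(RE)\le q_j(p)\qquad\text{for every state }\rho_{RA},\tag{2}$$
where $B$ and $E$ are the output and the environment, and $R$ is an arbitrary quantum system. The supremum of the left side is the completely coherent information of Cross, Li, and Smith [7].

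The contributions are the following.

*(i) A variance criterion.* The receiver can reproduce the mean of each environment observable. We show that this suffices for a relative-entropy comparison even when his second moment is sometimes larger, provided his variance at the reference input is small enough. The exact trade-off is an integral condition. It extends the variance-dominating signed lift of Zhu and Wang [8], which permits no excess.

*(ii) Spin channels.* Inequality (2) holds for $j\ge6$ at every $p$, for $j\ge7/2$ at $p=1$, and for $j\ge3/2$ at $p\le1/256$.

*(iii) Capacities.* In these ranges the capacity is $q_j(p)$, and it is additive with every degradable channel. For each $j\le2$ the formula fails at some $p$.

*(iv) Other groups.* For each compact simple Lie group, the analogue of (2) holds at every $p$ for all but finitely many generator channels.

Section II fixes the model. Sections III and IV give two comparison methods, which Sec. V combines. Section VI derives the capacities, and Sec. VII treats other groups. The appendices contain the angular-momentum and scalar calculations.

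## II. Preliminaries and channel model

### A. Entropies and operator conventions

Systems are finite dimensional and logarithms are natural. We write $|X|^2=X^\dagger X$, and $\|X\|$ for the operator norm. Input operators carry the inner product $\langle X,X'\rangle=\operatorname{tr}(X^\dagger X')/d$, with norm $\|X\|_2$. Put $\pi=I/d$.

For $Y$ on $RE$ and a state $\omega$ on $E$, let $\langle Y\rangle_\omega=\operatorname{tr}_E[(I\otimes\omega)Y]$, an operator on $R$. We call $Y$ *centered* if $\langle Y\rangle_\omega=0$. Maps act trivially on $R$, and identity factors are suppressed. We restrict $R$ to the support of $\rho_R$.

For states $\rho$ and $\sigma>0$, put $\delta=\rho-\sigma$ and $\rho_t=\sigma+t\delta$. Taylor's formula gives the standard representation (see, e.g., Ref. [9])
$$D(\rho\|\sigma)=\int_0^1(1-t)g(t)\,dt,\qquad g(t)=\int_0^\infty\operatorname{tr}\big[(\delta(\rho_t+z)^{-1})^2\big]dz.\tag{3}$$

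### B. Generator channels

Fix a nontrivial irreducible representation of a compact connected simple Lie group. Let $L_1,\dots,L_K$ be its Hermitian generators in an orthonormal basis of the Lie algebra, scaled so that $\sum_kL_k^2=I$. Then $\operatorname{tr}L_k=0$ and $\langle L_k,L_l\rangle=\delta_{kl}/K$. Following Ritter [10], define
$$\mathcal L(X)=\sum_kL_kXL_k,\qquad \mathcal N=(1-p)\,\mathrm{id}+p\mathcal L .$$
This channel is self-adjoint. Its Stinespring isometry is
$$V=\sqrt{1-p}\,I\otimes|0\rangle+\sqrt p\sum_kL_k\otimes|k\rangle .$$
We have $\mathcal N(\pi)=\pi$ and $\omega:=\mathcal N^c(\pi)=\operatorname{diag}(1-p,p/K,\dots,p/K)$. We restrict $E$ to the support of $\omega$. Put
$$q=\ln d-S(\omega),\qquad D_B=D(\rho_{RB}\|\rho_R\otimes\pi),\qquad D_E=D(\rho_{RE}\|\rho_R\otimes\omega).$$
Since $\mathcal N^{c\dagger}(\ln\omega)=-S(\omega)I$,
$$q-[S(RB)-S(RE)]=D_B-D_E.\tag{4}$$
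Our task is therefore to prove $D_E\le D_B$. The left side of (4) is continuous in $p$, so endpoints follow from interior values.

Let $P_1$ project onto $\operatorname{span}\{L_k\}$, and let $\mathcal A$ be the traceless part of $\operatorname{span}\{L_k,L_kL_l\}$. Define
$$\beta(X)=K\sum_{k,l}|\langle L_kL_l,X\rangle|^2 .$$
Give environment operators the inner product $\operatorname{tr}(\omega Y^\dagger Y')$, and regard $\mathcal C=\mathcal N^{c\dagger}$ as a map of Hilbert spaces. It sends centered operators into $\mathcal A$. The orthonormal basis $\omega_\nu^{-1/2}|\mu\rangle\langle\nu|$ gives, for $X\in\mathcal A$ and $0<p<1$,
$$\|\mathcal C^*X\|^2=(1-p+p/K)\|P_1X\|_2^2+p\,\beta(X).\tag{5}$$
At $p=1$ the first term is absent.

### C. The spin family

For $\mathcal M_{j,p}$ we have $K=3$ and $L_k=J_k/\sqrt\kappa$, where $\kappa=j(j+1)$. Assume $j\ge3/2$. Let $\mathcal A_l$ be the space of rank-$l$ spherical tensors, with projection $P_l$ and Hermitian orthonormal basis $X_{lm}$. Then $\mathcal A=\mathcal A_1\oplus\mathcal A_2$.

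The Casimir identity shows that $\mathcal M_{j,p}$ acts on $\mathcal A_l$ as a scalar $\mu_l$. By Schur's lemma, $\beta=\beta_l\|\cdot\|_2^2$ on $\mathcal A_l$. The values are
$$\mu_1=1-\frac p\kappa,\quad\mu_2=1-\frac{3p}\kappa,\qquad\beta_1=\frac1{2\kappa},\quad\beta_2=\frac25-\frac3{10\kappa}.\tag{6}$$
Here $\beta_1$ follows from $P_1(L_kL_l)=\frac12[L_k,L_l]$. The value of $\beta_2$ follows from $1+3\beta_1+5\beta_2=3\sum_{k,l}\|L_kL_l\|_2^2=3$.

## III. A variance criterion

Let $\mathcal N:A\to B$ and $\mathcal E:A\to E$ be any two channels. Suppose a fixed input has full-rank outputs $\tau$ and $\omega$. A *lift* is a unital Hermiticity-preserving linear map $\mathcal J$ with $\mathcal N^\dagger\mathcal J=\mathcal E^\dagger$. It need not be positive.

**Proposition 1 (Variance criterion).** *Let $\alpha$ be positive, continuous and nondecreasing on $[0,1)$, with $\int_0^1dt/\alpha(t)\ge1$. Suppose there is a lift such that, for every $R$, every centered $Y$ on $RE$ and every $t\in[0,1)$, the operator $Z=\mathcal JY$ satisfies*
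$$\langle|Z|^2\rangle_\tau+\frac t{1-t}\Big[\mathcal N^\dagger(|Z|^2)-\mathcal E^\dagger(|Y|^2)\Big]\le\alpha(t)\,\langle|Y|^2\rangle_\omega.\tag{7}$$
*Then $D(\rho_{RE}\|\rho_R\otimes\omega)\le D(\rho_{RB}\|\rho_R\otimes\tau)$ for every $\rho_{RA}$.*

*In particular, the conclusion holds if, for constants $\eta,\epsilon>0$,*
$$\langle|Z|^2\rangle_\tau\le\eta\langle|Y|^2\rangle_\omega,\qquad\mathcal N^\dagger(|Z|^2)\le\mathcal E^\dagger(|Y|^2)+\epsilon\langle|Y|^2\rangle_\omega,\tag{8}$$
*and*
$$\phi(\epsilon/\eta)\ge\eta,\qquad\phi(x):=\int_0^1\frac{(1-t)\,dt}{1-t+tx}=\frac{x\ln x-x+1}{(1-x)^2}.\tag{9}$$

*Proof.* For $0<u<1$ let $Q_u(Y)=uY^\dagger Y+(1-u)YY^\dagger$. Evaluating both sides in an eigenbasis of $\rho_t$ shows that
$$g(t)=\int_0^1\sup_Y\big[2\operatorname{Re}\operatorname{tr}(\delta Y)-\operatorname{tr}\rho_tQ_u(Y)\big]du.\tag{10}$$
Let $g_B$ and $g_E$ denote this function for the two pairs of states in the conclusion.

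Fix $u$, and write an environment test as $Y+C$, with $Y$ centered and $C$ acting on $R$. The linear term in (10) does not depend on $C$. Define
$$c_0=\operatorname{tr}(\rho_R\otimes\omega)Q_u(Y),\qquad c_1=\operatorname{tr}\rho_{RE}Q_u(Y),\qquad n(C)=\operatorname{tr}\rho_RQ_u(C),$$
$$b(C)=\operatorname{Re}\operatorname{tr}\rho_{RE}\big[uC^\dagger Y+(1-u)YC^\dagger\big],\qquad w=\max_C[2b(C)-n(C)].$$
Since $\operatorname{tr}\rho_{RE}Q_u(Y-C)\ge0$, we have $0\le w\le c_1$.

At parameter $s$, the environment's quadratic term is $(1-s)c_0+sc_1+2sb(C)+n(C)$. Its minimum over $C$ is
$$(1-s)c_0+sc_1-s^2w=(1-s)\Big[c_0+\frac s{1-s}(c_1-w)+sw\Big].\tag{11}$$

Give the receiver the test $Z+C$. Because $\mathcal N^\dagger Z=\mathcal E^\dagger Y$, the operator $Z$ is centered, and the linear term and $b(C)$ are unchanged. Apply (7) to both $Y$ and $Y^\dagger$. The receiver's minimized quadratic term at parameter $t$ is then at most
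$$(1-t)\Big[\alpha(t)c_0+\frac t{1-t}(c_1-w)+tw\Big].\tag{12}$$

Suppose $t\le s<1$ and $t\le\alpha(t)s$. Termwise, the bracket in (12) is at most $\alpha(t)$ times the bracket in (11). Rescaling the test and integrating over $u$ gives
$$(1-t)g_B(t)\ge\frac{(1-s)g_E(s)}{\alpha(t)}.\tag{13}$$

Choose $s(t)=\int_0^tdt'/\alpha(t')$. Monotonicity of $\alpha$ gives $s(t)\ge t/\alpha(t)$. It also makes $s$ concave, so $s(1)\ge1$ gives $s(t)\ge t$. Integrate (13) up to the point where $s=1$. By (3) and a change of variables, this proves the first claim.

For the second claim, take $\alpha(t)=\eta+\epsilon t/(1-t)$. Then $\int_0^1dt/\alpha=\phi(\epsilon/\eta)/\eta$. ∎

For general pairs of channels, condition (9) cannot be weakened when $\epsilon<\eta\le1$. Take a uniform classical bit as the reference input. Let the environment register a click with probability $0$ or $2s$, depending on the bit. Let the receiver register one with probability $\epsilon s/(\eta-\epsilon)^2$ or $(2\eta-\epsilon)s/(\eta-\epsilon)^2$. Then (8) holds with constants $\eta+O(s)$ and $\epsilon+O(s)$. On the first input, the ratio of the two divergences tends to $\phi(\epsilon/\eta)/\eta$ as $s\to0$.

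## IV. Entropy estimates for weak noise

For weak noise, both $1-\eta$ and $\epsilon$ will be of order $p$. Since $1-\phi(x)\sim x\ln(1/x)$, condition (9) then fails as $p\to0$. We cover that regime with quadratic bounds that keep the exact leading behavior when the eigenvalues of $\rho_R$ are far apart.

Write $\rho_R=\sum_ar_a|a\rangle\langle a|$ and
$$\rho_{RA}=\frac1d\,\rho_R^{1/2}(I+T)\rho_R^{1/2},\qquad T=\sum_{a,b}|a\rangle\langle b|\otimes T_{ab}.$$
Each $T_{ab}$ is traceless. Put $m_{ab}=\min(r_a,r_b)$ and $\theta_{ab}=\max(r_a,r_b)/m_{ab}$.

Both bounds start from a consequence of (3), obtained by integrating over $t$:
$$D(\rho\|\sigma)=\int_0^\infty\operatorname{tr}\psi(X_z)\,dz,\tag{14}$$
where $\psi(x)=x-\ln(1+x)$ and $X_z=(\sigma+z)^{-1/2}\delta(\sigma+z)^{-1/2}>-I$.

### A. The environment

Define the increasing function
$$f(v)=\frac{v\ln v}{v-1}+\frac{11}5\,\frac v{1+v}.$$
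It satisfies $f(v)=vf(1/v)$, and $f(v)\le\ln v+3.2$ for $v\ge1$.

**Lemma 1.** *For $0<p<1$ and $\varrho=p/[K(1-p)]$,*
$$D_E\le\frac12\sum_{a,b}m_{ab}\Big\{\|P_1T_{ab}\|_2^2\Big[(1-p)f(\varrho\theta_{ab})+\frac pKf(\theta_{ab}/\varrho)\Big]+p\,\beta(T_{ab})f(\theta_{ab})\Big\}.\tag{15}$$

*Proof.* First let $\sigma$ be any full-rank state, with eigenvalues $s_x$. The derivative of $\psi(x)-x^2/2$ is $-x^2/(1+x)$, so
$$\psi(x)\le\frac{x^2}2+\int_0^1\frac{v^2}{1-v}\,\mathbf 1[x<-v]\,dv .$$
We count eigenvalues, in the spirit of Frenkel's integral formula [11]. By Sylvester's law of inertia, $X_z$ has as many eigenvalues below $-v$ as $\delta+v\sigma+vz$ has below zero. The integral of this number over $z$ is $v^{-1}\operatorname{tr}(\delta+v\sigma)_-$. Hence
$$D(\rho\|\sigma)\le\frac{g(0)}2+\int_0^1\frac v{1-v}\operatorname{tr}(\delta+v\sigma)_-\,dv .$$

Let $P$ be the negative spectral projection of $\delta+v\sigma$, assumed nonzero. Write $-\operatorname{tr}\delta P=y\operatorname{tr}\sigma P$, so that $v<y\le1$. Cauchy–Schwarz gives
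$$y^2\operatorname{tr}\sigma P\le\xi:=\sum_{x,x'}\frac{2|\delta_{xx'}|^2}{s_x+s_{x'}}.$$
Thus $\operatorname{tr}(\delta+v\sigma)_-\le\xi\,(y-v)/y^2$. This is at most $\xi/(4v)$ for $v\le1/2$, and at most $\xi(1-v)$ for $v\ge1/2$. The integral is therefore at most $(\frac14\ln2+\frac38)\xi\le0.55\,\xi$. We obtain
$$D(\rho\|\sigma)\le\frac12\sum_{x,x'}\frac{|\delta_{xx'}|^2}{s_x}f(s_x/s_{x'}).$$

Now take $\sigma=\rho_R\otimes\omega$. The entries $\delta_{a0,b0}$ vanish, and
$$\sum_k|\delta_{ak,b0}|^2=r_ar_b\frac{p(1-p)}K\|P_1T_{ab}\|_2^2,\qquad\sum_{k,l}|\delta_{ak,bl}|^2=r_ar_b\frac{p^2}K\beta(T_{ab}).$$
The entries $\delta_{b0,ak}$ contribute as much as their conjugates. Substitute these values, average over $a\leftrightarrow b$, and use $f(v)=vf(1/v)$. ∎

### B. The receiver

Define
$$\chi(x)=\int_0^\infty\frac{x^2u\,du}{(x+u)^2(1+u)^2}=\frac{x^2[(x+1)\ln x-2(x-1)]}{(x-1)^3},$$
$$F_\nu(\theta)=\chi(\theta/\nu)+\theta\,\chi\big(1/(\nu\theta)\big).$$
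The integral shows that $\chi$ is positive and increasing. The closed form gives $\chi(x)\ge\ln x-2$.

**Lemma 2.** *Let $U$ be Hermitian on $RB$ with $\|U\|\le\Lambda$, and put $\nu=1+\Lambda^2/4$. Suppose that*
$$w_{ab}:=2\operatorname{Re}\langle U_{ab},\mathcal N(T_{ab})\rangle-\|U_{ab}\|_2^2\ge0$$
*for all $a,b$. Then*
$$D_B\ge\frac12\sum_{a,b}m_{ab}\,w_{ab}\,F_\nu(\theta_{ab}).\tag{16}$$

*Proof.* Put $T'=\mathcal N(T)$ and define the commuting operators
$$s=\Big(\frac{\rho_R}{\rho_R+z}\Big)^{1/2},\qquad c=(1-s^2)^{1/2},\qquad y=sc,\qquad \tilde y=\frac y{\sqrt{1+\Lambda^2y^2}}.$$
After rescaling $z$, Eq. (14) reads $D_B=d^{-1}\int_0^\infty\operatorname{tr}\psi(sT's)\,dz$. Let
$$\hat X=\begin{pmatrix}s\\c\end{pmatrix}sT's\begin{pmatrix}s&c\end{pmatrix},\qquad\hat Y=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix},\qquad M=s^2U\tilde y.$$
The nonzero spectra of $\hat X$ and $sT's$ agree. Also $M^\dagger M\le\Lambda^2\tilde y^2<I$.

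Apply $\ln\det W\le\operatorname{tr}(W-I)$ to $W=(I+\hat X)^{1/2}(I-\hat Y)(I+\hat X)^{1/2}$. This gives
$$\operatorname{tr}\psi(\hat X)\ge2\operatorname{Re}\operatorname{tr}(M^\dagger s^2T'y)+\operatorname{tr}\ln(I-M^\dagger M).$$
For the last term, use
$$-\operatorname{tr}\ln(I-M^\dagger M)=\int_0^1\operatorname{tr}\big[M^\dagger M(I-tM^\dagger M)^{-1}\big]dt,$$
and bound the inverse by $(I-t\Lambda^2\tilde y^2)^{-1}$. The result is at most
$$d\sum_{a,b}\|U_{ab}\|_2^2\,s_a^4\,\Lambda^{-2}\ln(1+\Lambda^2y_b^2)\le d\sum_{a,b}\|U_{ab}\|_2^2\,s_a^4\,y_b\tilde y_b,$$
by $\ln(1+x)\le x/\sqrt{1+x}$. Hence $D_B\ge\sum_{a,b}w_{ab}\int_0^\infty s_a^4y_b\tilde y_b\,dz$. Finally,
$$y_b\tilde y_b=\frac{r_bz}{(r_b+z)\sqrt{(r_b+z)^2+\Lambda^2r_bz}}\ge\frac{r_bz}{(r_b+z)^2+\Lambda^2r_bz/2}\ge\frac{r_bz}{(z+\nu r_b)^2}.$$
The integral is thus at least $r_b\chi(r_a/(\nu r_b))$. Averaging over $a\leftrightarrow b$ gives (16). ∎

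We will build $U$ from projections of $T'$. Let $\mathcal V$ be a group-invariant space of traceless operators with Hermitian orthonormal basis $X_m$. Then
$$\|P_{\mathcal V}T'\|\le\dim\mathcal V.\tag{17}$$
Indeed, $P_{\mathcal V}T'=\sum_m\Phi(X_m)\otimes X_m$, where $\Phi(X)=d^{-1}\operatorname{tr}_B[(I+T')X]$ is positive and unital. Schur's lemma gives $\sum_mX_m^2=\dim\mathcal V$. Kadison's inequality gives $\sum_m\Phi(X_m)^2\le\dim\mathcal V$. Cauchy–Schwarz then proves (17).

## V. The conditional entropy bound for spin channels

**Theorem 1 (Spin channels).** *Inequality (2) holds for $\mathcal M_{j,p}$ in each of the following cases:*

*(a) $j\ge3/2$ and $0\le p\le1/256$;*

*(b) $j\ge6$ and $0\le p\le1$;*

*(c) $j\ge7/2$ and $p=1$.*

### A. Weak noise

*Proof of (a).* Take $U=P_1T'+\frac1{11}P_2T'$. By (17), $\|U\|\le38/11<\sqrt{12}$, so Lemma 2 applies with $\nu=4$ and
$$w_{ab}=\mu_1^2\|P_1T_{ab}\|_2^2+\frac{21}{121}\mu_2^2\|P_2T_{ab}\|_2^2 .$$
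Write $F=F_4(\theta)$. Comparing (15) with (16), it suffices to show for $\theta\ge1$ that
$$\mu_1^2F\ge(1-p)f(\varrho\theta)+\frac p3f(\theta/\varrho)+\frac p{2\kappa}f(\theta),\qquad\frac{21}{121}\mu_2^2F\ge\frac{2p}5f(\theta).\tag{18}$$
Appendix B verifies the scalar inequalities
$$F\ge f(\theta/765)+0.021,\qquad f(\theta)\le85F.\tag{19}$$
The second of these gives the second inequality in (18), because $\frac{21}{121}\mu_2^2>0.17>85/640$.

For the first inequality in (18), the condition $\kappa\ge15/4$ gives
$$\mu_1^2\ge1-\frac{2p}\kappa\ge(1-p)+\frac p3+\frac p{2\kappa}.$$
From $F\ge\ln\theta-3.4$ we get $f(\theta)\le F+6.6$ and $f(\theta/\varrho)\le F+6.6+\ln(1/\varrho)$. It therefore suffices that
$$F\ge f(\varrho\theta)+\varrho\,[\ln(1/\varrho)+9.24].$$
Since $\varrho\le1/765$, the last term is below $0.021$, and (19) applies. ∎

### B. The lift and its variance

*Proof of (b).* Use the lift $\mathcal J=\mathcal M_{j,p}^{-1}\mathcal C$, with the inverse taken on $\mathbb CI\oplus\mathcal A$. By (5), its nonzero squared singular values on centered operators are, for $0<p<1$,
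$$\lambda_1=\frac{1-2p/3+p/(2\kappa)}{\mu_1^2},\qquad\lambda_2=\frac{p\beta_2}{\mu_2^2}.\tag{20}$$
The singular value decomposition and Bessel's inequality give
$$Z=\sum_{l=1,2}\sum_m\sqrt{\lambda_l}\,y_{lm}\otimes X_{lm},\qquad\sum_{l,m}|y_{lm}|^2\le\langle|Y|^2\rangle_\omega ,$$
where the $y_{lm}$ act on $R$. The first condition in (8) thus holds with $\eta=\max(\lambda_1,\lambda_2)$.

Put $\Pi=I-VV^\dagger$ and $\nabla Z=\sum_k[L_k,Z]\otimes|k\rangle$. Since $V^\dagger ZV=V^\dagger YV$ and $\Pi ZV=\Pi(ZV-VZ)$,
$$\mathcal N^\dagger(|Z|^2)-\mathcal N^{c\dagger}(|Y|^2)=|\Pi ZV|^2-|\Pi YV|^2\le p\,|\nabla Z|^2.\tag{21}$$
Appendix A shows that $G_l=\sum_m(\nabla X_{lm})(\nabla X_{lm})^\dagger$ satisfies $\|G_1\|\le3/j^2$ and $\|G_2\|\le15/j^2$. Write $\nabla Z$ as the row $(\sqrt{\lambda_l}\,\nabla X_{lm})$ times the column $(y_{lm})$. The second condition in (8) then holds with
$$\epsilon=\frac{p\,(3\lambda_1+15\lambda_2)}{j^2}.\tag{22}$$

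For $j\ge6$ we have $\kappa\ge42$. Hence
$$\lambda_1\le1-\Big(\frac23-\frac5{2\kappa}\Big)p\le1-\frac{17p}{28},\qquad\lambda_2\le\frac{7p}{15},\qquad\epsilon\le\frac p{36}\Big(3+\frac{145p}{28}\Big).\tag{23}$$
Appendix B shows that these bounds imply (9) for $1/256\le p<1$. Proposition 1, part (a), and continuity at $p=1$ complete the proof. ∎

### C. The pure Landau–Streater channel

*Proof of (c).* At $p=1$ the environment has dimension three. The singular values in (20) become
$$\lambda_1=\frac\kappa{2(\kappa-1)^2},\qquad\lambda_2=\frac{\kappa(4\kappa-3)}{10(\kappa-3)^2},\tag{24}$$
and both decrease with $\kappa$. For $j\ge9/2$, Eq. (22) permits $\eta=0.51$ and $\epsilon=0.38$. Since $\phi(38/51)>0.54$, Proposition 1 applies.

For $j=7/2$ and $j=4$ we keep the negative term in (21). Write $\Pi=\Pi_++\Pi_-$, where $\Pi_\pm$ projects $BE$ onto total spin $j\pm1$. Split $Y=Y_1+Y_2$ into its antisymmetric and symmetric traceless parts on $E$. Put $Z_l=\mathcal JY_l$ and $\Xi_l=\langle|Y_l|^2\rangle_\omega$. Then
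$$\langle|Y|^2\rangle_\omega=\Xi_1+\Xi_2,\qquad\langle|Z|^2\rangle_\pi=\lambda_1\Xi_1+\lambda_2\Xi_2 .$$
Appendix A proves that
$$\Pi_\pm Z_lV=\zeta_l^\pm\,\Pi_\pm Y_lV,\qquad\sum_\pm\frac{|\Pi_\pm Y_lV|^2}{w_l^\pm}\le\Xi_l,\tag{25}$$
where
$$\zeta_1^\pm=-\frac1{\kappa-1},\qquad\zeta_2^+=\frac{2j-1}{\kappa-3},\qquad\zeta_2^-=-\frac{2j+3}{\kappa-3},$$
$$w_1^+=\frac{3j}{2(j+1)},\qquad w_1^-=\frac{3(j+1)}{2j},\qquad w_2^\pm=3-w_1^\pm .$$

Let $\Lambda_0=\operatorname{diag}(\lambda_1,\lambda_2)$ and $\Delta^\pm_{ll'}=\sqrt{w_l^\pm w_{l'}^\pm}\,(\zeta_l^\pm\zeta_{l'}^\pm-1)$. Put $r=t/(1-t)$. Apply (25) to the operators $\Pi_\pm Y_lV/\sqrt{w_l^\pm}$. Condition (7) then follows from the $2\times2$ inequalities
$$\Lambda_0\le\alpha I,\qquad\Lambda_0+r\Delta^\pm\le\alpha I.$$
For both spins $\Lambda_0\le0.582\,I$. The remaining data are below, with the last two columns rounded upward.

| $j$ | sign | $\Delta_{11}$ | $\Delta_{12}$ | $\Delta_{22}$ | $\lambda_{\max}(\Delta)$ | $\lambda_{\max}(\Lambda_0+\Delta/4)$ |
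|---|---|---|---|---|---|---|
| 7/2 | + | −1.161 | −1.509 | −1.427 | 0.221 | 0.433 |
| 7/2 | − | −1.920 | −1.361 | −0.412 | 0.390 | 0.591 |
| 4 | + | −1.197 | −1.502 | −1.495 | 0.164 | 0.377 |
| 4 | − | −1.870 | −1.403 | −0.654 | 0.268 | 0.501 |

By convexity, $\Lambda_0+r\Delta^\pm\le0.6\,I$ for $r\le1/4$. Beyond that point the largest eigenvalue grows with slope at most $0.4$. We may therefore take $\alpha=\max\{0.6,\;0.5+0.4r\}$, for which
$$\int_0^1\frac{dt}{\alpha(t)}=\frac13+8-40\ln\frac65>1.04 .$$
Proposition 1 applies. ∎

## VI. Capacity consequences

Let $Q$ and $P$ denote the quantum and private capacities. Let $Q_{ss}$ be the quantum capacity assisted by symmetric side channels. It equals the supremum of the coherent information of $\mathcal N\otimes\mathcal K$ over symmetric channels $\mathcal K$ [12].

**Theorem 2 (Capacity and additivity).** *In each case of Theorem 1, and for every degradable channel $\mathcal K$,*
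$$Q(\mathcal M_{j,p})=Q_{ss}(\mathcal M_{j,p})=q_j(p),\qquad Q(\mathcal M_{j,p}\otimes\mathcal K)=q_j(p)+Q(\mathcal K).$$
*If also $0<p<1$, then $P(\mathcal M_{j,p})>q_j(p)$, and the channel is not degradable.*

*Proof.* We use the telescoping argument of Ref. [7]. For any product of channels and any joint input,
$$S(B_1\cdots B_n)-S(E_1\cdots E_n)=\sum_i[S(R_iB_i)-S(R_iE_i)],\qquad R_i=E_{<i}B_{>i}.$$
By (2), each copy of $\mathcal M_{j,p}$ contributes at most $q_j(p)$. For a degradable channel, $I(R:E)\le I(R:B)$, so each copy of $\mathcal K$ contributes at most $Q(\mathcal K)$. Product inputs attain these bounds, because the capacity of a degradable channel is its one-use coherent information [13]. The coding theorem [14] gives both formulas for $Q$. Symmetric channels are degradable with zero capacity, which gives $Q_{ss}$.

For the private capacity we use Siddhu's logarithmic-singularity method [15]. Consider
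$$\rho_s=(1-s)|j,j-1\rangle\langle j,j-1|+s|j,j\rangle\langle j,j| .$$
The receiver's output support for $|j,j\rangle$ is contained in that for $|j,j-1\rangle$. His entropy therefore changes by $O(s)$.

The operator $J_3-(j-1)I$ lies in the span of the Kraus operators. It annihilates $|j,j-1\rangle$ but not $|j,j\rangle$. Hence the environment's support grows, and its entropy increases by $c\,s\ln(1/s)+O(s)$ for some $c>0$.

The two entropies agree at $s=0$, so the coherent information $I_c(\rho_s)$ is negative for small $s>0$. This excludes degradability. Finitely many rotations of $\rho_s$ can be mixed to give $\pi$. That ensemble achieves the private rate $q_j(p)-I_c(\rho_s)>q_j(p)$ [14]. ∎

Negative coherent information also excludes the less-noisy and informationally degradable conditions reviewed in Ref. [16]. Those conditions therefore do not explain the additivity found here.

Some lower bound on the spin is necessary.

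**Proposition 2 (Small spins).** *For each $j\le2$ there is a $p$ with $Q(\mathcal M_{j,p})>q_j(p)$. For $j=3/2$ and $j=2$ one may take $p=1$.*

*Proof.* For $j\le1$ we have $q_j(3/4)<0$. For the other two spins take $p=1$ and the input $(I+sX_{2m})/d$. Both reference outputs are maximally mixed. By (4) and (5),
$$I_c-q_j(1)=\frac{s^2}2(\beta_2-\mu_2^2)+O(s^3).$$
Equation (24) gives $\beta_2/\mu_2^2=8$ for $j=3/2$ and $7/5$ for $j=2$. ∎

## VII. Further families: compact simple Lie groups

Return to the setting of Sec. II B. As in Ref. [2], put $\gamma=C_A/(2C_R)$, where $C_A$ and $C_R$ are the adjoint and representation Casimirs. For a fixed group, only finitely many irreducible representations have $\gamma$ above a given positive number.

**Theorem 3 (Lie-generator channels).** *Fix a compact connected simple Lie group of dimension $K$. For all but finitely many of its irreducible representations, the following holds for every $0\le p\le1$ and every degradable $\mathcal K$:*
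$$Q(\mathcal N)=Q_{ss}(\mathcal N)=\ln d-h(p)-p\ln K,\qquad Q(\mathcal N\otimes\mathcal K)=Q(\mathcal N)+Q(\mathcal K).$$

*Proof.* As in Theorem 2, it suffices to prove $D_E\le D_B$. All constants below depend only on the group.

*Step 1: a uniform gap.* We claim there is $c\in(0,1]$ such that, for small $\gamma$ and all traceless $X$,
$$\|P_1X\|_2^2/K+\beta(X)\le(1-c)\|X\|_2^2.\tag{26}$$
Let $P_{\mathcal S}$ project onto $\operatorname{span}\{I,L_k\}$. The left side of (26) equals $\sum_l\|P_{\mathcal S}(XL_l)\|_2^2$. It is at most $\|X\|_2^2$ and is invariant under $X\mapsto X^\dagger$.

If the claim fails, there are representations with $\gamma\to0$ and traceless Hermitian unit vectors $X$ satisfying
$$\lambda X=\sum_lP_{\mathcal S}(XL_l)L_l,\qquad\lambda\to1 .$$
Each $X$ is thus a quadratic polynomial in the $L_k$ with bounded coefficients. We have $\|L_k\|\le1$ and $\|[L_k,L_l]\|\to0$. Along a subsequence the coefficients converge, and the normalized traces of words in the $L_k$ converge to the moments of an invariant probability measure on the unit sphere of the Lie algebra.

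By Schur's lemma, every symmetrized invariant polynomial in the $L_k$ is a scalar. Invariant polynomials therefore have zero variance under the limit measure. They separate orbits, so the measure is supported on a single adjoint orbit. This orbit is a connected manifold of dimension at least two.

On the orbit, $X$ converges to a real polynomial function $a$ with mean zero and variance one. Since
$$\sum_l\|XL_l-P_{\mathcal S}(XL_l)\|_2^2=1-\lambda\to0,$$
we obtain $a(x)x=v+Mx$ on the orbit, for a fixed vector $v$ and matrix $M$. Wherever $a(x)$ is not an eigenvalue of $M$, we have $x=(a(x)-M)^{-1}v$. The identity map of a nonempty open subset of the orbit cannot factor smoothly through one real variable. Hence $a$ takes only finitely many values. By connectedness it is constant, which is a contradiction. This proves (26).

The Casimir on the tensor square of the adjoint representation is at most $4C_A$. Therefore $0\le\mathrm{id}-\mathcal L\le4\gamma$ on $\mathcal A$. Take $\gamma\le c/16$, so that
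$$\|\mathcal N(X)\|_2^2\ge(1-cp/2)\|X\|_2^2\qquad(X\in\mathcal A).\tag{27}$$
Put $n=K^2+K\ge\dim\mathcal A$.

*Step 2: weak noise.* Apply Lemma 2 with $U=P_{\mathcal A}T'$ and $\nu=1+n^2/4$, and write $F=F_\nu(\theta)$. By (15), (26) and (27), it suffices for $\varrho\le1$ that
$$(1-p)f(\varrho\theta)+(1-c)p\,f(\theta/\varrho)\le(1-cp)F\qquad(\theta\ge1).\tag{28}$$
We have $F\ge\max\{2b,\ \ln(\theta/\nu)-2\}$, where $b=\chi(1/\nu)/2$. Put $\theta_0=\nu e^{5.2+b}$, and take $\varrho\le1/\theta_0$ so small that $f(\varrho\theta_0)\le b$.

For $\theta\le\theta_0$, monotonicity gives $f(\varrho\theta)\le F-b$. For $\theta\ge\theta_0$, the same bound follows from $f(\varrho\theta)\le3.2+\ln(\theta/\theta_0)$. Also $f(\theta/\varrho)\le F+5.2+\ln(\nu/\varrho)$. The left side of (28) is thus at most
$$(1-cp)F-(1-p)b+p\,[5.2+\ln(\nu/\varrho)].$$
So (28) holds for all $p\le p_0$, with $p_0>0$ independent of the representation.

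*Step 3: the remaining noise levels.* Let $p_0\le p<1$ and $\mathcal J=\mathcal N^{-1}\mathcal C$. Equations (5), (26) and (27) give the first condition in (8), with
$$\frac{1-cp}{1-cp/2}\le\eta:=1-\frac{cp_0}2 .$$
For an orthonormal basis $X_m$ of $\mathcal A$, Schur's lemma gives $\sum_mX_mX_m^\dagger\le n$. Hence $\|X\|^2\le n\|X\|_2^2$ on $\mathcal A$. Moreover
$$\sum_k\|[L_k,X_m]\|_2^2=2\langle X_m,(\mathrm{id}-\mathcal L)X_m\rangle\le8\gamma ,$$
so $\|\nabla X_m\|^2\le8\gamma n$. Equation (21) now gives the second condition in (8), with $\epsilon=8\gamma n^2$. Since $\phi(x)\to1$ as $x\to0$, condition (9) holds for all small $\gamma$. Continuity covers $p=0$ and $p=1$. ∎

## VIII. Conclusion

From spin six onward, the remainder in the capacity bound of Ref. [2] is exactly zero. The formula extends to every noise probability and survives the addition of any degradable channel. The reason is that the receiver's excess variance is of order $1/j^2$, while his variance advantage at the maximally mixed input does not vanish as $j$ grows. Proposition 1 converts this into an exact entropy inequality.

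We have not found the optimal spin threshold. Whether the formula holds at every $p$ remains open for $5/2\le j\le11/2$. For the pure Landau–Streater channel with $j\ge3/2$, only $j=5/2$ and $j=3$ are undecided. Theorem 3 gives no explicit threshold, and the private capacity is bounded here only from below.

## Appendix A: Angular-momentum calculations

Let $(\Sigma_n)_{kl}=-i\varepsilon_{nkl}$ be the spin-one generators, and put $H=\sum_nJ_n\otimes\Sigma_n$. On total spins $j+1$, $j$, $j-1$, the eigenvalues of $H$ are $j$, $-1$, $-j-1$. The isometry $W=\sum_kL_k\otimes|k\rangle$ satisfies $(J_n+\Sigma_n)W=WJ_n$, so its range is the spin-$j$ component.

**The operators $G_l$.** Each $G_l$ is rotation invariant, hence scalar on each total spin. Let $x_+,x_0,x_-$ be its traces on the three components, divided by $(2l+1)d$. Put $v=l(l+1)/(2\kappa)$. For $l\le2$ and $j\ge3/2$ we have $v\le1$. Then
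$$x_++x_0+x_-=2v,\qquad x_0=v^2,\qquad jx_+-x_0-(j+1)x_-=-v .$$
The first identity is the Casimir relation. The second follows from $W^\dagger\nabla X=X-\mathcal L_j(X)=vX$ for $X\in\mathcal A_l$.

The third identity evaluates $\operatorname{tr}(G_lH)$. Write $\mathrm{ad}_n=[J_n,\cdot\,]$. By the Wigner–Eckart theorem, left multiplication by $J_n$, compressed to $\mathcal A_l$, is a multiple of $\mathrm{ad}_n$. The multiple is $1/2$, because $\sum_nJ_n[J_n,X]=\frac12l(l+1)X$. The normalized trace is therefore
$$\frac1{2\kappa}\Big\langle X,\,-i\sum_{n,k,k'}\varepsilon_{nkk'}\,\mathrm{ad}_k\,\mathrm{ad}_n\,\mathrm{ad}_{k'}X\Big\rangle=-v$$
for any unit vector $X\in\mathcal A_l$.

Solving the three equations, the eigenvalues of $G_l/(2l+1)$ are
$$\frac{dv-jv^2}{d+2},\qquad v^2,\qquad\frac{dv-(j+1)v^2}{d-2}.$$
Since $(j+1)v\ge1/j$, all three are at most $v(j+1)/j$. Thus $\|G_l\|\le(2l+1)l(l+1)/(2j^2)$. For $l=1$, the eigenvalues of $G_1$ on spins $j+1$ and $j-1$ are $3/(j+1)^2$ and $3/j^2$.

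**Proof of (25).** At $p=1$ we have $V=W$. For $Y=\Sigma_n$ we find $\mathcal CY=J_n/\kappa$, so $Z=J_n/(\kappa-1)$. The intertwining relation gives $\Pi J_nV=-\Pi\Sigma_nV$, which yields $\zeta_1^\pm$.

For symmetric traceless $Y$, put $X=\mathcal CY=\sum_{k,l}Y_{kl}L_kL_l$. The commutators are
$$[L_k,L_m]=H_{mk}/\kappa,\qquad[L_k,H_{ml}]=\delta_{kl}L_m-\delta_{km}L_l .$$
They give $XV-VX=(2H-1)YV/\kappa$. Since $Z=\kappa X/(\kappa-3)$, this yields $\zeta_2^\pm$.

Let $Y_{lm}$ be an $\omega$-orthonormal basis of the rank-$l$ operators on $E$, and put $\Omega_l=\sum_mY_{lm}VV^\dagger Y_{lm}^\dagger$. Since $\nabla J_n=\Sigma_nV$, we have $\Omega_1=\kappa G_1/2$. Its eigenvalues on $\Pi_\pm$ are $w_1^\pm$. Summing over a full operator basis gives
$$VV^\dagger+\Omega_1+\Omega_2=3\operatorname{tr}_E(VV^\dagger)\otimes I=3I,$$
so $\Omega_2$ has eigenvalues $w_2^\pm$ on $\Pi_\pm$. The row with entries $\sum_\pm(w_l^\pm)^{-1/2}\Pi_\pm Y_{lm}V$ is therefore a contraction. Applying it to the column of coefficients of $Y_l$ proves the inequality in (25).

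## Appendix B: Scalar estimates

Every entry below evaluates an elementary function at an interval endpoint. Monotonicity extends it to the whole interval.

**Proof of (19).** On $[\theta_-,\theta_+]$ we have $F\ge\chi(\theta_-/4)$ and $f(\theta/765)\le f(\theta_+/765)$. On the first interval we use $F\ge\chi(1/4)+\chi(1/8)$ instead.

| $\theta$ | $[1,2]$ | $[2,4]$ | $[4,16]$ | $[16,64]$ | $[64,256]$ | $[256,765]$ |
|---|---|---|---|---|---|---|
| $F\ge$ | 0.048 | 0.079 | 0.166 | 0.55 | 1.29 | 2.36 |
| $f(\theta/765)+0.021\le$ | 0.043 | 0.061 | 0.149 | 0.42 | 1.13 | 2.13 |

For $\theta\ge765$,
$$f(\theta/765)+0.021\le\ln\theta-\ln765+3.221<\ln\theta-3.4\le F .$$
This proves the first inequality in (19).

For the second, $f/F\le3.9/0.048<85$ on $[1,2]$. For $\theta\ge2$ we have $f/F\le1+6.6/0.079<85$.

**Verification of (9) from (23).** For $p\le3/10$, take
$$\eta=1-\frac{17p}{28},\qquad\epsilon=\frac{p(3\eta+7p)}{36}.$$
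Then $\epsilon/\eta=p\,k(p)/12$, where $k(p)=1+7p/(3\eta)\ge1$ is increasing. Write $1-\phi(x)=x\,\ell(x)$, where
$$\ell(x)=\int_0^1\frac{t\,dt}{1-t+tx}=\frac{x-1-\ln x}{(1-x)^2}$$
is decreasing. On an interval $[p_-,p_+]$, condition (9) follows from
$$k(p_+)\,\ell(p_-/12)\le51/7=7.2857\ldots$$

| $[p_-,p_+]$ | $k(p_+)\le$ | $\ell(p_-/12)\le$ | product $\le$ |
|---|---|---|---|
| $[1/256,\,1/70]$ | 1.034 | 7.036 | 7.28 |
| $[1/70,\,1/10]$ | 1.249 | 5.749 | 7.19 |
| $[1/10,\,3/10]$ | 1.856 | 3.860 | 7.17 |

For larger $p$, Eq. (23) allows constant values of $\eta$ and $\epsilon$ on each of three intervals.

| $p$ | $\eta$ | $\epsilon$ | $\phi(\epsilon/\eta)\ge$ |
|---|---|---|---|
| $[3/10,\,1/2]$ | 0.82 | 0.08 | 0.829 |
| $[1/2,\,3/4]$ | 0.70 | 0.15 | 0.73 |
| $[3/4,\,1)$ | 0.55 | 0.23 | 0.64 |
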